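# An Interpolation Approach to Local Information Privacy: The Least Leakage of One Informative Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holds $n$ independent records $Y^n$, which are correlated with hidden private data $X^n$ through an invertible leakage matrix. Every informative disclosure then leaks, but the leakage can be exponentially small in $n$. We ask for the best exponent of the Local Information Privacy (LIP) leakage at which a released bit keeps non-vanishing information about $Y^n$. The local approximation of mutual information suggests the answer $\log\sigma_{\max}$, where $\sigma_{\max}$ is the singular value that governs single-record designs. We show that this is correct exactly under a flatness condition, which fails for every asymmetric noisy binary source.

We determine the exponent for every source. It is the slope at zero of the logarithmic value of a single-letter convex program over matrix-valued analytic functions. The same program gives the exact decay rate of the utility of a fair bit beyond this threshold. For nearly singular leakage matrices we obtain a closed form. Finally, we exhibit sources for which a linear amount of information can be disclosed at a leakage where every bit is useless.

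## I. Introduction

In this paper, an agent observes useful records $Y_1,\dots,Y_n$ and discloses a random variable $U$ to a user. Each $Y_i$ is correlated with a private $X_i$ that the agent cannot see. Utility is measured by $I(U;Y^n)$, and $U$ must satisfy $\epsilon$-LIP with respect to the whole of $X^n$. If $Y_i$ is a noisy copy of a uniform bit $X_i$, the parity of $Y^n$ gives one bit of utility with exponentially small $\epsilon$. We ask what replaces parity for a general source, and how small $\epsilon$ can be.

Related work on a single record includes [1]–[6]. In [2], perfect privacy is studied, and for an invertible leakage matrix it forces zero utility. In [3], the design under LIP is solved by enumerating the vertices of a polytope. In [1], building on [4], Zamani, Sadeghi and Skoglund approximate the problem for small $\epsilon$ by a quadratic program. They derive binary mechanisms from the top singular value $\sigma_{\max}$ and singular vector of a matrix $W$. Multi-level and sparse variants appear in [5], [6].

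The closest result on many records that we know of is in [7]. There, the smallest principal inertia component, which equals $\sigma_{\max}^{-2}$, is shown to tensorize. Hence the best ratio of leaked to useful mutual information decays exponentially, but the utility itself may vanish. Exponents of privacy amplification [8], [9] concern leakage averaged over the side information. In [10], bits with exponentially small bias are extracted from adversarial sources. None of these works gives the optimal worst-case exponent for one bit.

Our tools come from complex interpolation [11]. Matrix factorization was used to interpolate families of Hilbert norms in [12] and tensor products in [13]. Related ideas are the three-lines method in population recovery [14] and the use of matrix geometric means to bound tensor powers [15].

In the present work, we find the exact exponent for binary outputs, and for all outputs of size $e^{o(n)}$ (Theorems 1 and 2). For unrestricted outputs we characterize when the exponent equals $\log\sigma_{\max}$ (Theorem 3). We also find it asymptotically near every leakage matrix with a one-dimensional kernel (Theorem 4). We do not determine the unrestricted exponent in general. Proposition 4 shows that it can be strictly larger than the binary one.

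## II. System Model and Problem Formulation

Let $(X_i,Y_i)$ be i.i.d. with law $P_{XY}$, where $|\mathcal X|=|\mathcal Y|=K\ge2$. We assume that the marginals are positive and that $P_{X|Y}$ is invertible. We write $\mu=P_Y$ and $\mu_{\min}=\min_y\mu(y)$. The point mass at $y$ is $\mathbf 1_y$, $[w]$ is the diagonal matrix with diagonal $w$, and logarithms are natural.

A mechanism is a kernel $P_{U|Y^n}$ with a finite output alphabet $\mathcal U$, so that $X^n-Y^n-U$. It is $\epsilon$-LIP if

$$e^{-\epsilon}\le \frac{P_{U|X^n}(u|x^n)}{P_U(u)}\le e^{\epsilon}\qquad\text{for all }x^n,u. \tag{1}$$

An exponent $E\ge0$ is *achievable* if there are $e^{-nE}$-LIP mechanisms with $\liminf_n I(U;Y^n)>0$. Let $E_{\rm bit}$ be the supremum of the exponents achievable with $|\mathcal U|=2$. Let $E_{\rm all}$ be the supremum with no restriction on $\mathcal U$.

**Remark 1.** Condition (1) covers every $x^n$, however unlikely. Atypical sequences therefore cannot be discarded in the privacy analysis.

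Let $T(x,y)=P_{Y|X}(y|x)$ and $T_n=T^{\otimes n}$. For $v:\mathcal Y^n\to\mathbb C^d$ we have $T_nv(x^n)=\mathbb E[v(Y^n)\mid X^n=x^n]$. With $|\cdot|$ the Euclidean norm and $\nu$ a distribution, put

$$\|v\|_\infty=\max_y|v(y)|,\qquad \|v\|_\nu^2=\sum_y\nu(y)|v(y)|^2 .$$

If $\kappa=\max_y\sum_x|T^{-1}(y,x)|$, then $\|T_nv\|_\infty\le\|v\|_\infty\le\kappa^n\|T_nv\|_\infty$. The matrix of [1] is $W=[\sqrt{P_Y}]\,T^{-1}[\sqrt{P_X}]^{-1}$, so

$$\sigma_{\max}=\max_{v\ne0}\|v\|_\mu/\|Tv\|_{P_X}.$$

## III. Preliminaries and Background

We first pass between mechanisms and functions. For a mechanism and a set $\mathcal A\subseteq\mathcal U$, let

$$f_{\mathcal A}(y^n)=P(U\in\mathcal A\mid y^n)-P(U\in\mathcal A),\qquad \Delta(y^n)=\sum_u|P(u|y^n)-P(u)|\le2.$$

**Lemma 1.** Let $0<\epsilon\le1$.

(a) Under $\epsilon$-LIP, $\|f_{\mathcal A}\|_\infty\le1$ and $\|T_nf_{\mathcal A}\|_\infty\le2\epsilon$.

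(b) Every mechanism satisfies $I(U;Y^n)\le(1+n\log(1/\mu_{\min}))\,\mathbb E\Delta(Y^n)$.

(c) If $f:\mathcal Y^n\to[-1,1]$ and $\|T_nf\|_\infty\le\epsilon/2$, there is a uniformly distributed $\epsilon$-LIP bit with $I(U;Y^n)\ge\frac18\operatorname{Var}f(Y^n)$.

*Proof.* For (a), apply the right inequality of (1) to $\mathcal A$ and to its complement, and use $e^\epsilon-1\le2\epsilon$. For (b), use $s\log s-s+1\le|s-1|\max\{1,\log s\}$ with $s=P(u|y^n)/P(u)\le\mu_{\min}^{-n}$. For (c), set $P(U=\pm1\mid y^n)=\frac12\pm\frac14(f(y^n)-\mathbb Ef)$. The ratios in (1) lie within $\epsilon/2$ of $1$, and Pinsker's inequality gives the utility. ∎

Let $\mathbb S$ be the strip $0<\operatorname{Re}z<1$, with left edge $\partial_0$ and right edge $\partial_1$. Let $\omega$ be its harmonic measure at $\theta\in(0,1)$, so that $\omega(\partial_1)=\theta$. We use three classical facts.

- **Three lines** [11]. A bounded analytic map $H$ from $\mathbb S$ to a finite-dimensional normed space satisfies $H_\theta=\int H_z\,d\omega$ and $\log\|H_\theta\|\le\int\log\|H_z\|\,d\omega$.
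- **Wiener–Masani** [16]. If $B$ is a measurable positive definite matrix function on $\partial\mathbb S$ with $B$ and $B^{-1}$ bounded, then $B=\Phi^*\Phi$ a.e., where $\Phi$ and $\Phi^{-1}$ are bounded and analytic on $\mathbb S$.
- **Ky Fan** [17]. Let $\Psi(G,w)$ be affine and continuous in $w$ on a compact convex set. Suppose that the functions $\Psi(G,\cdot)$ form a convex family. Then $\max_w\inf_G\Psi=\inf_G\max_w\Psi$.

A *filter* is a bounded analytic map that assigns to each $z\in\mathbb S$ a function $F_z:\mathcal Y\to\mathbb C^d$, for some $d$, and whose boundary values satisfy a.e.

$$\|F_z\|_\infty\le1\ \text{ on }\partial_0,\qquad \|TF_z\|_\infty\le1\ \text{ on }\partial_1 .$$

For a distribution $\nu$ on $\mathcal Y$, define

$$\Lambda_\nu(\theta)=\sup_F\log\|F_\theta\|_\nu,\qquad \Gamma(\nu)=\inf_{0<\theta<1}\frac{\Lambda_\nu(\theta)}{\theta}. \tag{2}$$

Projecting onto the span of the vectors $F_\theta(y)$ shows that $d=K$ suffices. The constant $1$ is a filter, so $\Lambda_\nu\ge0$. By three lines, every filter satisfies

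$$\|F_z\|_\infty\le\kappa^{\operatorname{Re}z},\qquad\|TF_z\|_\infty\le1\qquad(z\in\mathbb S). \tag{3}$$

Vertical translates of filters are filters. Three lines on the strip $0<\operatorname{Re}z<\theta$ therefore shows that $\Lambda_\nu(\theta)/\theta$ is nondecreasing. Thus $\Gamma(\nu)=\lim_{\theta\downarrow0}\Lambda_\nu(\theta)/\theta\le\log\kappa$.

## IV. Main Results

### A. Upper Bounds on the Exponent

The converse rests on the following tensorization inequality.

**Lemma 2.** For all distributions $\nu_1,\dots,\nu_n$ on $\mathcal Y$, all $v:\mathcal Y^n\to\mathbb C^d$ and all $\theta\in(0,1)$,

$$\|v\|_{\nu_1\otimes\cdots\otimes\nu_n}\le\|v\|_\infty^{1-\theta}\,\|T_nv\|_\infty^{\theta}\,\exp\sum_{i=1}^n\Lambda_{\nu_i}(\theta).$$

*Proof.* See Appendix A. ∎

Define also

$$\bar E=\max\{\mathbb E\log|v(Y)| \;:\; v:\mathcal Y\to\mathbb C^K,\ \|Tv\|_\infty\le1\}.$$

**Proposition 1.** For $e^{-nE}$-LIP mechanisms, $I(U;Y^n)$ tends to zero exponentially in each of the following cases:

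(a) $E>\Gamma(\mu)$ and $\log|\mathcal U|=o(n)$;

(b) $E>\sum_y\mu(y)\Gamma(\mathbf 1_y)$;

(c) $E>\bar E$.

*Proof.* Put $\epsilon=e^{-nE}$. By Lemma 1(b), it suffices to show that $\mathbb E\Delta$ decays exponentially.

(a) Choose $\theta$ with $\Lambda_\mu(\theta)<\theta E$. Lemmas 1(a) and 2 give

$$\mathbb E\Delta\le\sum_u\|f_{\{u\}}\|_{\mu^n}\le|\mathcal U|\,(2\epsilon)^\theta e^{n\Lambda_\mu(\theta)}.$$

(b) Fix $y^n$ and take $\mathcal A=\{u:P(u|y^n)>P(u)\}$. Lemma 2 with $\nu_i=\mathbf 1_{y_i}$ gives

$$\Delta(y^n)=2f_{\mathcal A}(y^n)\le2(2\epsilon)^\theta\exp\sum_i\Lambda_{\mathbf 1_{y_i}}(\theta).$$

For small $\theta$ we have $\sum_y\mu(y)\Lambda_{\mathbf 1_y}(\theta)<\theta E$. By Hoeffding's inequality, the bound is exponentially small outside a set of exponentially small probability. On that set we use $\Delta\le2$.

(c) Let $v^\star$ attain $\bar E$, and put $r=|v^\star|>0$ and $a=\mu/r^2$. If $\|Tv\|_\infty\le1$, the concatenation $(\sqrt{1-s}\,v^\star,\sqrt s\,v)$ is feasible, since its $K$ values can be rotated into $\mathbb C^K$. Differentiating at $s=0$ and rescaling gives

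$$\sum_ya(y)|v(y)|^2\le\|Tv\|_\infty^2\qquad\text{for every vector-valued }v.$$

This inequality tensorizes. Indeed, apply it to $y\mapsto\big(\sqrt{a^{\otimes(n-1)}(y')}\,v(y,y')\big)_{y'}$, and then use induction for each fixed $x_1$. The result is

$$\mathbb E\Big[|v(Y^n)|^2\Big/\prod_ir(Y_i)^2\Big]\le\|T_nv\|_\infty^2 .$$

Take $v=(f_{\{u\}}/\sqrt{P(u)})_u$. Then $\|T_nv\|_\infty\le2\epsilon$ by (1), and $\Delta\le|v|$ by Cauchy–Schwarz. For $0<\eta<E-\bar E$ we obtain

$$\mathbb E\Delta\le2\epsilon\, e^{n(\bar E+\eta)}+2\Pr\Big[\sum_i\log r(Y_i)>n(\bar E+\eta)\Big],$$

and both terms decay exponentially. ∎

### B. Achieving the Exponent with One Bit

The design has two stages. The first turns a filter into a vector-valued function of a block, with length close to one on most blocks. The second combines many blocks into one bounded scalar. Implied constants in this subsection depend only on $P_{XY}$.

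**Lemma 3.** Let $t$ be a large integer, $\theta=t^{-3}$ and $m=t^4$. There are $N$ and $v:\mathcal Y^m\to\mathbb R^N$ such that

$$\|v\|_\infty\le1,\qquad\mathbb E|v(Y^m)|\ge1-O(1/t),\qquad \frac1m\log\frac1{\|T_mv\|_\infty}\ge\frac{\Lambda_\mu(\theta)}\theta-O\Big(\frac{\log t}t\Big).$$

*Proof.* See Appendix A. ∎

The next lemma replaces parity by a product of orthogonal matrices. The representation of vectors by anticommuting matrices is the one used by Tsirelson [18].

**Lemma 4.** Let $v:\mathcal Y^m\to\mathbb R^N$ satisfy $\|v\|_\infty\le1$ and $\mathbb E|v|\ge1-q$, where $0<q<\frac12$. Put $\rho=\|T_mv\|_\infty$. For every $k$ there is $f:\mathcal Y^{mk}\to[-1,1]$ with

$$\mathbb Ef^2\ge2^{-N-2},\qquad\|T_{mk}f\|_\infty\le2^k\rho^{(1-2q)k}.$$

*Proof.* Let $\gamma_1,\dots,\gamma_N$ be anticommuting real symmetric matrices of size $2^N$ with $\gamma_j^2=I$. For $a\in\mathbb R^N$, the matrix $\gamma(a)=\sum_ja_j\gamma_j$ is $|a|$ times an orthogonal matrix. Write $v=ru$ with $0\le r\le1$ and $|u|=1$. For blocks $b_1,\dots,b_k\in\mathcal Y^m$, define

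$$M=\sum_{S\subseteq\{1,\dots,k\},\ |S|\le2qk}A_1^S\cdots A_k^S,\qquad A_i^S=\begin{cases}\gamma(u(b_i)-v(b_i)),&i\in S,\\ \gamma(v(b_i)),&i\notin S.\end{cases}$$

Then $M=R\,\gamma(u(b_1))\cdots\gamma(u(b_k))$. Here $R$ is the probability that $|S|\le2qk$ when each $i$ is put in $S$ independently with probability $1-r(b_i)$. Thus all entries of $M$ lie in $[-1,1]$.

Markov's inequality gives $\mathbb ER\ge\frac12$. The first row of $M$ has squared length $R^2$, so one of its entries, which we call $f$, has $\mathbb Ef^2\ge2^{-N-2}$.

Given $X^{mk}$, the blocks are independent. The conditional mean of each summand is therefore the product of the conditional means of its factors. Since $|u-v|\le1$, this product has operator norm at most $\rho^{k-|S|}$. There are at most $2^k$ summands. ∎

**Theorem 1.** For every source,

$$E_{\rm bit}=\Gamma(P_Y).$$

Every smaller exponent is achieved by a uniformly distributed bit. At every larger exponent, all mechanisms with $e^{o(n)}$ outputs have exponentially small utility. Moreover,

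$$0\le t^3\Lambda_\mu(t^{-3})-E_{\rm bit}=O(\log t/t). \tag{4}$$

*Proof.* The converse is Proposition 1(a). For achievability, apply Lemma 4 to the function of Lemma 3, with $q=O(1/t)$ and $k=\lfloor n/m\rfloor$, and ignore the remaining records. Suppose that

$$0<E<\frac{(1-2q)\log(1/\rho)-\log2}{m}.$$

For large $n$ we have $|\mathbb Ef|\le\|T_nf\|_\infty\le e^{-nE}/2$. Lemma 1(c) then gives a uniform bit with utility at least $2^{-N-5}-o(1)$, where $N$ does not depend on $n$. Hence

$$E_{\rm bit}\ge t^3\Lambda_\mu(t^{-3})-O(\log t/t)\ge\Gamma(\mu)-O(\log t/t).$$

Letting $t\to\infty$ proves the equality, and (4) follows. ∎

The whole function $\Lambda_\mu$ also has an operational meaning.

**Theorem 2.** Let $b_n(\epsilon)$ be the largest utility of a uniformly distributed $\epsilon$-LIP bit. For every $E>0$,

$$\lim_{n\to\infty}\frac1n\log b_n(e^{-nE})=2\inf_{0<\theta<1}\big(\Lambda_\mu(\theta)-\theta E\big).$$

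*Proof.* See Appendix A. ∎

### C. When the Singular Value Gives the Exponent

Call the source *flat* if there is a vector-valued $v$ with $|v(y)|=1$ for all $y$ and $\|Tv\|_\infty\le1/\sigma_{\max}$.

**Theorem 3.** We have $E_{\rm bit}\le E_{\rm all}\le\bar E\le\log\sigma_{\max}$. If the source is flat, all four quantities are equal. Otherwise $\bar E<\log\sigma_{\max}$.

*Proof.* Proposition 1(c) gives $E_{\rm all}\le\bar E$. For a maximizer $v^\star$,

$$\bar E\le\log\|v^\star\|_\mu\le\log\big(\sigma_{\max}\|Tv^\star\|_{P_X}\big)\le\log\sigma_{\max}.$$

If equality holds throughout, then $|v^\star|\equiv\sigma_{\max}$, so $v^\star/\sigma_{\max}$ shows that the source is flat. Conversely, for a flat source $F_z=\sigma_{\max}^z\,v$ is a filter, and Theorem 1 gives $E_{\rm bit}\ge\log\sigma_{\max}$. ∎

**Remark 2.** If $X$ is uniform on a finite abelian group and $Y$ is $X$ plus independent noise, a suitable character shows that the source is flat.

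In general, flatness forces the coordinates of $v$ to be top singular functions and $|Tv|$ to be constant. For $K=2$ and $\sigma_{\max}>1$, the top singular function is unique up to scale and has mean zero. Both marginals must then be uniform, so the source is binary symmetric.

### D. Nearly Singular Leakage Matrices

We now evaluate (2) when $\sigma_{\max}$ is large. We begin with an explicit family of filters.

**Proposition 2.** Let $v=ru$ with $0\le r\le1$ and $|u|=1$, and let $L>0$. Put

$$F_z=u\,e^{Lz}\,\frac{r+e^{-Lz}}{1+re^{-Lz}}=e^{Lz}v+u\,\frac{1-r^2}{1+re^{-Lz}} . \tag{5}$$

If $\|TF_z\|_\infty\le A$ on $\partial_1$, then

$$\Gamma(\nu)\ge L\sum_y\nu(y)\frac{2r(y)}{1+r(y)}-\log A .$$

The value $A=e^L\|Tv\|_\infty+2$ is always admissible.

*Proof.* On $\partial_0$ we have $|F_z(y)|=1$, so $A^{-z}F_z$ is a filter. The derivative of $\log|F_\theta(y)|$ at $\theta=0$ is $2Lr(y)/(1+r(y))$, which gives the bound. The last term of (5) has length at most $1+r\le2$. ∎

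Consider sources $P^{(j)}_{XY}$, as in Section II, that converge to a law with positive marginals and a singular matrix $T$. Put $L_j=\log\sigma^{(j)}_{\max}$, which tends to infinity. Assume that the $\dim\ker T$ smallest singular values of $T^{(j)}$ are all $e^{-(1+o(1))L_j}$. This is automatic if $\dim\ker T=1$. Define

$$\tau(\nu)=\max\Big\{\sum_y\nu(y)\frac{2|v(y)|}{1+|v(y)|}\;:\;v:\mathcal Y\to\mathbb C^K,\ Tv=0,\ \|v\|_\infty\le1\Big\}.$$

**Proposition 3.** If $\nu_j\to\nu$, then $\Gamma^{(j)}(\nu_j)/L_j\to\tau(\nu)$.

*Proof.* See Appendix A. ∎

**Theorem 4.** Along such a sequence, $E_{\rm bit}/\log\sigma_{\max}\to\tau(P_Y)$, where $P_Y$ is the limiting marginal. If $\ker T$ is spanned by one function $v$, then

$$\lim\frac{E_{\rm bit}}{\log\sigma_{\max}}=\lim\frac{E_{\rm all}}{\log\sigma_{\max}}=\mathbb E\left[\frac{2|v(Y)|}{\|v\|_\infty+|v(Y)|}\right].$$

*Proof.* The first claim follows from Theorem 1 and Proposition 3. For a one-dimensional kernel, $v/\|v\|_\infty$ attains $\tau(\nu)$ for every $\nu$. Hence $\tau(\mu)=\sum_y\mu(y)\tau(\mathbf 1_y)$. Propositions 1(b) and 3 then give the matching upper bound on $E_{\rm all}$. ∎

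For larger kernels the two exponents can differ. The bound on the output size in Theorem 1 therefore cannot be removed.

**Proposition 4.** There are a source and an exponent $E>E_{\rm bit}$ such that $e^{-nE}$-LIP mechanisms attain $I(U;Y^n)=\Omega(n)$.

*Proof.* Let $Q>2^{20}$ be prime, $\mathcal X=\mathcal Y=\mathbb F_Q^2$ and $K=Q^2$. Let $\mathcal N$ be the space of functions $(h(z_1)+h(z_2))/2$ with $\sum_zh(z)=0$. Let $\Pi$ and $J$ be the orthogonal projections onto $\mathcal N$ and onto the constants. For $0<\delta<1$, take $X$ uniform and

$$T=J+K^{-1}\big(I-J-(1-\delta)\Pi\big).$$

The matrix in parentheses has norm at most one, so $T$ has nonnegative entries. It is symmetric and stochastic, and it acts on $\mathcal N$ as multiplication by $\delta/K=1/\sigma_{\max}$. As $\delta\to0$, the limiting kernel is $\mathcal N$.

Suppose that $v=(h(z_1)+h(z_2))/2$ is vector-valued, with $\sum_zh(z)=0$ and $\|v\|_\infty\le1$. Setting $z_1=z_2$ gives $|h|\le1$, so $\mathbb E|v|^2\le\frac12$. By concavity, $\tau(\mu)\le2/(1+\sqrt2)<0.83$. Theorem 4 gives $E_{\rm bit}\le0.83\log\sigma_{\max}$ for small $\delta$.

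By the Gilbert–Varshamov bound, there is a linear code $C\subseteq\mathbb F_Q^n$ with distance at least $0.9n$ and $|C|\ge Q^{0.1n}2^{-n}$. Let $Z_i$ be one of the two coordinates of $Y_i$, chosen by a fair coin. Release the linear functional $U:c\mapsto\langle c,Z^n\rangle$ on $C$. It is uniform on $|C|$ values and $H(U|Y^n)\le n\log2$. Hence

$$I(U;Y^n)\ge n(0.1\log Q-2\log2)=\Omega(n).$$

Let $\chi$ be a nontrivial character of $\mathbb F_Q$. Then

$$\frac{P(u|x^n)}{P(u)}=\sum_{c\in C}\overline{\chi(u(c))}\prod_i\mathbb E[\chi(c_iZ_i)\mid X_i=x_i].$$

For $c_i\ne0$, the function $y\mapsto\mathbb E[\chi(c_iZ_i)\mid Y_i=y]$ lies in $\mathcal N$. The corresponding factor thus has modulus at most $1/\sigma_{\max}$, and the ratio is within $Q^n\sigma_{\max}^{-0.9n}$ of $1$. For small $\delta$, the exponent $E=0.85\log\sigma_{\max}$ works. ∎

## V. Discussion

### A. Geometrical Interpretation

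A binary mechanism is a point in the intersection of two bodies. The cube $\|f\|_\infty\le1$ keeps the probabilities valid, and the parallelotope $\|T_nf\|_\infty\le\epsilon$ enforces privacy. The local approximation of [1] applies when the second body lies well inside the first. A non-vanishing utility requires that both constraints be taken into account. A filter is an analytic path between the two single-letter bodies, and product designs correspond to the paths $e^{Ez}v$.

### B. Computing the Exponent

Map $\mathbb S$ conformally onto the disc, sending $\theta$ to $0$. Then $\partial_1$ becomes an arc $\mathcal I$ of measure $\theta$. By (6) in Appendix A, $e^{2\Lambda_\mu(\theta)}$ is the supremum of $\|G_0\|_\mu^2$ subject to $\int N_G^2\,d\omega\le1$, with $N_G$ as defined there. For polynomials $G$ of degree less than $R$, this is a convex program in the $KR\times KR$ Gram matrix of the coefficients.

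The restriction to polynomials costs little. Let $G$ be the convolution of a filter $F$ with the Fejér kernel $k_R$. Then $G_0=F_0$, and (3) gives $\|TG\|_\infty\le1$ and $\|G\|_\infty\le1+\kappa\,(k_R*1_{\mathcal I})$. Hence $\int N_G^2\,d\omega\le1+O(\log R/R)$. By (4), the program with $\theta=t^{-3}$ and $R=t^4$ determines $E_{\rm bit}$ to within $O(\log t/t)$.

### C. Extension to Max-lift and Local Differential Privacy

Max-lift keeps only the right inequality in (1), which is all that Lemma 1(a) uses. Theorems 1, 2 and 4 therefore hold for max-lift as well. For local differential privacy (LDP) with respect to $X^n$, $\epsilon$-LDP implies $\epsilon$-LIP, and $\epsilon$-LIP implies $2\epsilon$-LDP. All our results thus hold for LDP.

### D. Extension to a General Leakage Matrix

If $T$ has a nontrivial kernel, a single record yields an informative bit with no leakage [2]. If $T$ has full column rank and $|\mathcal X|>|\mathcal Y|$, the proofs of Theorems 1 and 2 apply with a left inverse in place of $T^{-1}$.

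## VI. Numerical Example

**Example 1.** We take the source of [1, Example 1], for which $P_Y=(\frac14,\frac34)$, $\sigma_{\max}=7.4012$ and

$$T=\begin{bmatrix}5/29&24/29\\5/17&12/17\end{bmatrix},\qquad T^{-1}=\begin{bmatrix}-29/5&34/5\\29/12&-17/12\end{bmatrix}.$$

On $n$ records, the top singular direction is $v^{\otimes n}$ with $v=(3,-1)$. Since $\|v\|_\mu^2/\|v\|_\infty^2=\frac13$, a binary design along this direction has utility $O(3^{-n})$ at any leakage. Parity has non-vanishing utility and achieves the exponent $\log(29/19)\approx0.42$.

Now use (5) with $v=(1,-0.3)$ and $e^L=15$. On $\partial_1$,

$$|TF_z(x)|\le15\,|Tv(x)|+T(x,2)\,\frac{0.91}{0.98}\le1.907 .$$

Proposition 2 gives $E_{\rm bit}\ge\frac{31}{52}\log15-\log1.907>0.96$. The absolute row sums of $T^{-1}$ give $\bar E\le\frac14\log\frac{63}5+\frac34\log\frac{23}6<1.65$. Therefore

$$0.96<E_{\rm bit}\le E_{\rm all}<1.65,\qquad\text{while}\quad\log\sigma_{\max}\approx2.00 .$$

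The optimal bit has more than twice the exponent of parity, and no mechanism reaches the singular-value prediction.

## VII. Conclusion

We have determined the exponent of the least LIP leakage that one informative bit requires. It is given by a single-letter interpolation problem, and it equals $\log\sigma_{\max}$ exactly for flat sources. Large output alphabets can achieve a strictly better exponent, whose value for a general source remains open.

## Appendix A

### Proof of Lemma 2

Fix $\nu$ and put $\lambda=e^{\Lambda_\nu(\theta)}$. Let $G$ be any bounded analytic map on $\mathbb S$ whose values are functions $\mathcal Y\to\mathbb C^d$, viewed as $K\times d$ matrices. Define $N_G=\|G_z\|_\infty$ on $\partial_0$ and $N_G=\|TG_z\|_\infty$ on $\partial_1$.

For $\eta>0$, let $O$ be the outer function with boundary modulus $N_G+\eta$. Then $G/O$ is a filter, and $\log|O(\theta)|=\int\log(N_G+\eta)\,d\omega$. Jensen's inequality and $\eta\to0$ give

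$$\|G_\theta\|_\nu^2\le\lambda^2\int N_G^2\,d\omega. \tag{6}$$

Let $w$ range over the measurable maps from $\partial\mathbb S$ to the probability simplex of $\mathbb R^K$. This set is convex and weak-* compact. Put $B_w=[w]$ on $\partial_0$ and $B_w=T^\top[w]T$ on $\partial_1$, and define

$$\Psi(G,w)=\lambda^2\int\operatorname{tr}(G^*B_wG)\,d\omega-\|G_\theta\|_\nu^2 .$$

By (6), $\max_w\Psi(G,w)\ge0$ for every $G$. Concatenating the columns of $\sqrt s\,G$ and $\sqrt{1-s}\,G'$ produces the function $s\Psi(G,\cdot)+(1-s)\Psi(G',\cdot)$. Ky Fan's theorem therefore gives a single $w$ with $\Psi(G,w)\ge0$ for all $G$.

Add $\eta>0$ to every entry of $w$. This preserves the inequality and makes $B_w^{-1}$ bounded. Factor $B_w=\Phi^*\Phi$ by the Wiener–Masani theorem. Taking $G=\Phi^{-1}c$ for a constant vector $c$ gives $\|\Phi_\theta^{-1}c\|_\nu\le\lambda|c|$. Equivalently,

$$[\nu]\preceq\lambda^2\,\Phi_\theta^*\Phi_\theta .$$

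Construct $\Phi^{(i)}$ and $\lambda_i$ in this way for each $\nu_i$, and put $H_z=\big(\bigotimes_i\Phi^{(i)}_z\big)v$. Tensor products preserve the order of positive semidefinite matrices. Hence, in the Frobenius norm,

$$\|v\|_{\nu_1\otimes\cdots\otimes\nu_n}\le\|H_\theta\|\prod_i\lambda_i .$$

On $\partial_0$, $\|H_z\|^2$ is a weighted sum of the numbers $|v(y^n)|^2$ with total weight $(1+K\eta)^n$. On $\partial_1$, it is such a sum of the numbers $|T_nv(x^n)|^2$. Three lines and $\eta\to0$ complete the proof. ∎

### Proof of Lemma 3

Choose a filter with $\log\|F_\theta\|_\mu\ge\max\{0,\Lambda_\mu(\theta)-\theta/t\}$, and put $\ell(y)=\theta^{-1}\log|F_\theta(y)|$. By (3), $\ell\le\log\kappa$. Since $\mathbb Ee^{2\theta\ell(Y)}\ge1$, we also have

$$e^{2\theta\ell(y)}\ge1-(\kappa^{2\theta}-1)/\mu_{\min}.$$

Thus $\ell$ is bounded uniformly for large $t$. With $\bar\ell=\mathbb E\ell(Y)$, there is a constant $C\ge1$ such that

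$$|\ell-\bar\ell|\le C,\qquad\bar\ell=\theta^{-1}\log\|F_\theta\|_\mu-O(\theta)\ge\Lambda_\mu(\theta)/\theta-O(1/t).$$

Put $E'=\bar\ell-(\log t)/t$, and note that $m\theta=t$. Define

$$H_z=e^{-t\bar\ell}\,e^{-mE'(z-\theta)}F_z^{\otimes m},\qquad v_1=\int_{\partial_1}H_z\,d\omega .$$

On $\partial_1$ we have $\|T_mH_z\|_\infty\le e^{-mE'}$, and on $\partial_0$ we have $\|H_z\|_\infty\le1/t$. Moreover $|H_\theta|=e^{ts}$, where $s(y^m)=\frac1m\sum_i(\ell(y_i)-\bar\ell)$. Since $H_\theta=\int H_z\,d\omega$,

$$\|T_mv_1\|_\infty\le e^{-mE'},\qquad\big|\,|v_1|-e^{ts}\big|\le1/t .$$

We suppress atypical blocks with the polynomial $p=(1-s^2/C^2)^{t^3}\in[0,1]$. It satisfies

$$1-t^3s^2/C^2-t|s|\ \le\ p\,e^{ts}\ \le\ e^{ts-t^3s^2/C^2}\ \le\ e^{C^2/(4t)}.$$

Since $\mathbb Es^2\le C^2/t^4$, it follows that $\|pv_1\|_\infty\le1+O(1/t)$ and $\mathbb E|pv_1|\ge1-O(1/t)$.

It remains to bound the leakage of $pv_1$. Multiplying a function $g$ by $\varphi(y_i)$ changes $T_mg$ by applying $T[\varphi]T^{-1}$ in coordinate $i$. This matrix has sup-norm operator norm at most $\kappa\|\varphi\|_\infty$. Multiplication by $s/C$ therefore increases $\|T_mg\|_\infty$ by a factor of at most $\kappa$, and

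$$\|T_m(pv_1)\|_\infty\le(1+\kappa^2)^{t^3}e^{-mE'}=e^{-m(E'-O(1/t))}.$$

Take $v=pv_1/\max\{1,\|pv_1\|_\infty\}$ and regard its values as real vectors. ∎

### Proof of Theorem 2

For a uniform bit, bounding mutual information by $\chi^2$-information gives $I(U;Y^n)\le4\|f_{\{1\}}\|_{\mu^n}^2$. Lemmas 1(a) and 2 then give the upper bound.

For the lower bound, let

$$s_n(\epsilon)=\max\{\|v\|_{\mu^n}:\|v\|_\infty\le1,\ \|T_nv\|_\infty\le\epsilon\},$$

where $v$ is vector-valued. Tensor products give $s_{n+n'}(\epsilon\epsilon')\ge s_n(\epsilon)s_{n'}(\epsilon')$. Hence, for $E\ge0$, the limit

$$\phi(E)=\lim_n\tfrac1n\log s_n(e^{-nE})$$

exists, equals the supremum over $n$, and is concave in $E$. Scaling $v$ shows that its slopes lie in $[-1,0]$. Also $\phi(0)=0$ and $\phi(E)\le\log\kappa-E$. The function $h(\theta)=\sup_{E\ge0}(\phi(E)+\theta E)$ is thus finite, nonnegative and continuous on $[0,1]$, and

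$$\phi(E)=\inf_{0<\theta<1}(h(\theta)-\theta E).$$

We show that $\Lambda_\mu\le h$ by the standard comparison of complex and real interpolation [11]. For a filter $F$ and $j=0,1,\dots$, put

$$v_j=\int_{\partial_1}F_z^{\otimes n}e^{-j(z-\theta)}\,d\omega .$$

Then $\|T_nv_j\|_\infty\le e^{-j(1-\theta)}$ and $\|F_\theta^{\otimes n}-v_j\|_\infty\le e^{j\theta}$. The difference $u_j=v_j-v_{j+1}$ satisfies $\|u_j\|_\infty\le4e^{j\theta}$ and $\|T_nu_j\|_\infty\le4e^{j\theta}e^{-j}$. Hence

$$\|u_j\|_{\mu^n}\le4e^{j\theta}s_n(e^{-j})\le4e^{nh(\theta)}.$$

For $j_0=\lceil n\log\kappa/(1-\theta)\rceil$ we have $\|v_{j_0}\|_\infty\le1$. Telescoping gives $\|F_\theta\|_\mu^n\le2+4j_0e^{nh(\theta)}$. Letting $n\to\infty$ proves $\Lambda_\mu\le h$.

Finally, we round a vector to a scalar, in the manner of [19]. Let $v$ attain $s_{n-1}(e^{-(n-1)E})$, regarded as a real vector-valued function. Put $f_0=\langle g,v\rangle$ with $g$ standard Gaussian. By the Paley–Zygmund inequality, $\|f_0\|^2_{\mu^{n-1}}\ge\frac12\|v\|_{\mu^{n-1}}^2$ with probability at least $1/12$. A union bound over $2K^{n-1}$ Gaussian variables shows that, with probability greater than $11/12$,

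$$\|f_0\|_\infty\le C\sqrt n,\qquad\|T_{n-1}f_0\|_\infty\le C\sqrt n\,e^{-(n-1)E},$$

where $C$ depends only on $K$. Fix a $g$ for which all three bounds hold. Let $\psi:\mathcal Y\to[-1,1]$ be a fixed nonzero function with mean zero. Applying Lemma 1(c) to $f=f_0(y^{n-1})\psi(y_n)/(2Ce^E\sqrt n)$ gives $b_n(e^{-nE})\ge e^{2n\phi(E)-o(n)}$. ∎

### Proof of Proposition 3

*Lower bound.* Let $v$ attain $\tau(\nu)$. Project it onto the span of the right singular vectors of $T^{(j)}$ for its $\dim\ker T$ smallest singular values, and rescale so that the sup norm is at most one. This span converges to $\ker T$. We thus obtain $v_j\to v$ with $\|T^{(j)}v_j\|_\infty\le e^{-(1+o(1))L_j}$. Proposition 2 with $L=L_j$ gives $\Gamma^{(j)}(\nu_j)\ge(\tau(\nu)-o(1))L_j$.

*Upper bound.* Fix $a>0$. Take filters $F^{(j)}$ with $d=K$ that attain $\Lambda^{(j)}_{\nu_j}(a/L_j)$ up to $o(1)$, and put $B^{(j)}_z=e^{-z}F^{(j)}_{z/L_j}$. Pass to a subsequence along which $\Gamma^{(j)}(\nu_j)/L_j$ tends to its upper limit.

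Since the marginals stay bounded away from zero, $\log\kappa_j=L_j+O(1)$. By (3) and Montel's theorem, a further subsequence of $B^{(j)}$ converges locally uniformly on the right half-plane. Its limit $B$ satisfies $\|B_z\|_\infty\le1$ and $TB_z=e^{-z}G_z$, with $G$ bounded and analytic. Also

$$\limsup_j\frac{\Gamma^{(j)}(\nu_j)}{L_j}\le\frac1a\log\|e^aB_a\|_\nu. \tag{7}$$

We transfer $B$ to the disc by conditioning on the inner function $\xi=e^{-z}$, a device due to Aleksandrov [20]. Let $\omega_a$ be the harmonic measure of the half-plane at $a$. Its image under $\xi$ is the harmonic measure of the disc at $\xi_0=e^{-a}$. Define $\tilde B=\mathbb E_{\omega_a}[B\mid\xi]$ on the unit circle. For every bounded analytic $\varphi$ on the disc,

$$\mathbb E[\tilde B\,\varphi(\xi)]=\int B_z\,\varphi(e^{-z})\,d\omega_a=B_a\,\varphi(\xi_0).$$

Take for $\varphi$ the powers of a disc automorphism that vanishes at $\xi_0$. This shows that $\tilde B$ extends analytically to the disc, with $\tilde B_{\xi_0}=B_a$ and $\|\tilde B_\xi\|_\infty\le1$.

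The same argument applies to $G$, and $T\tilde B=\xi\tilde G$. Hence $v=\tilde B_0$ satisfies $Tv=0$ and $\|v\|_\infty\le1$. Put $r=|v(y)|$, and apply the Schwarz–Pick lemma to the component of $\tilde B(y)$ in the direction of $B_a(y)$. This gives

$$e^a|B_a(y)|\le e^a\,\frac{\xi_0+r}{1+\xi_0r}=1+a\,\frac{2r}{1+r}+O(a^2),$$

uniformly in $r\in[0,1]$. The right side of (7) is therefore at most $\tau(\nu)+O(a)$. Let $a\to0$. ∎
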